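# Dichotomy Theorems for Databases Containing Defeasible and Strict Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl showed that probabilistic consistency and entailment are decidable in polynomial time for Horn databases of defeasible and strict sentences. We determine which other sentence forms allow this. For every finite set of forms, over variables with any finite range, entailment from consistent databases is either polynomial or coNP-hard, and a decidable algebraic condition says which. If the forms include the unit defaults ("typically, $x=b$"), the same condition separates polynomial from NP-complete consistency. In the propositional case the polynomial classes are Horn, dual Horn, 2-CNF and affine. With three values, the boundary depends on which forms are strict.

We then give each sentence its own numerical exception rate, below an arbitrary fixed ceiling, and allow antecedents of probability zero. For every finite propositional set of forms containing the unit defaults and $a\to b$, deciding whether the rates can be met is polynomial if each form is preserved by passing to nested events. It is NP-complete otherwise.

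## 1 Introduction

Defeasible rules that look alike can differ greatly in what they cost. Consider a database of sentences such as "typically, penguins are birds" and "typically, injured birds don't fly". Under the semantics of [Adams, 75] and [Goldszmidt and Pearl, 89], it is consistent if all its sentences can hold with conditional probability at least $1-\varepsilon$, for every $\varepsilon>0$. Because these are Horn sentences, consistency and entailment can be tested in polynomial time. Now suppose that we also admit "typically, pets are cats or dogs", or attributes with more than two values. Or suppose that we replace the limit by actual figures, and say that at most one injured bird in a hundred flies. Can the database still be checked efficiently?

Earlier work answers such questions one class at a time. Unrestricted entailment is coNP-complete [Lehmann and Magidor, 92]. The closest study, [Eiter and Lukasiewicz, 00], treats the general and Horn cases for many semantics and finds further tractable classes, including q-Horn databases. For numerical probabilities, particular hard and easy cases appear in [Georgakopoulos et al., 88], [Lukasiewicz, 99] and [Andersen and Pretolani, 01].

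This paper considers all classes obtained by fixing a finite set of sentence forms. Our first theorem divides these sets into *tame* ones, for which consistency and entailment are polynomial, and the rest. For the rest, entailment is coNP-hard, and consistency is NP-complete provided unit defaults are available.

The proof uses the dichotomy for constraint satisfaction [Bulatov, 17], [Zhuk, 20]. Applying that theorem to the material counterparts of the sentences, however, gives the wrong boundary. Every sentence of a consistent database must be verified somewhere, and this restricts how sentences can share variables. We exhibit a language whose individual tolerance tests are NP-hard although its consistency problem is polynomial. What matters is the order in which each variable first takes its values as we pass from normal worlds to exceptional ones.

Our second dichotomy concerns numerical exception rates, for propositional languages that contain the unit defaults and the inheritance link $a\to b$. Unless P = NP, such a language is tractable only if its databases can always be realized, when satisfiable, by events ordered under inclusion. Any other form makes the problem NP-complete, however small the permitted rates.

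Section 2 fixes notation. Section 3 states the results for the limiting semantics, and section 4 gives the decision procedure. Section 5 treats numerical rates. Examples follow in section 6, and section 7 lists what remains unclassified. The proofs are in the appendix.

## 2 Notation and Preliminary Definitions

Variables take values in a fixed finite set $B$ with $|B|\ge2$. The *propositional* case is $B=\{0,1\}$. A *term* is a conjunction of conditions $x=b$, and a *clause* is the negation of a term.

**Definition 1** (*Forms*). A form $R$ of arity $k\ge1$ consists of disjoint sets $V_R,F_R\subseteq B^k$ with $V_R\neq\emptyset$, and a mode, *defeasible* or *strict*. Its *material counterpart* is $M_R=B^k\setminus F_R$. A *language* $\Gamma$ is a finite set of forms.

A sentence is an expression $R(x_1,\dots,x_k)$, in which variables may repeat. An assignment $t$ *verifies* it if $(t(x_1),\dots,t(x_k))\in V_R$, and *falsifies* it if this tuple is in $F_R$. For a defeasible $\phi\to\psi$ or a strict $\phi\Rightarrow\psi$, these sets are given by $\phi\wedge\psi$ and $\phi\wedge\neg\psi$. The *unit defaults* are the defeasible forms $True\to(x=b)$, for $b\in B$.

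A $\Gamma$-database $X=D\cup S$ is a finite set of sentences with forms in $\Gamma$, where $D$ is the defeasible part and $S$ the strict part. An assignment *respects* a set of sentences if it falsifies none of them. A sentence is *tolerated* by a set if some assignment verifies the sentence and respects the set.

**Definition 2** (*Consistency*). A distribution on assignments is *proper* for $X$ if every antecedent in $X$ has positive probability. $X$ is *$\varepsilon$-consistent* if some proper distribution gives conditional probability at least $1-\varepsilon$ to each sentence of $D$ and $1$ to each sentence of $S$. It is *p-consistent* if it is $\varepsilon$-consistent for all $\varepsilon>0$.

We use the *tolerance procedure* of [Goldszmidt and Pearl, 89]. It repeatedly deletes any defeasible sentence tolerated by the remaining database. $X$ is p-consistent exactly when this empties $D$ and each strict sentence is tolerated by $S$. Their result is propositional, but it carries over to any $B$ by coding values with bit patterns. We need it in the following form.

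**Definition 3** (*Histories*). A *history* for $R$ is a finite sequence of tuples in $B^k$. For defeasible $R$, it is *valid* if it contains a tuple of $V_R$ that no tuple of $F_R$ precedes. For strict $R$, it is valid if it contains a tuple of $V_R$ and none of $F_R$.

**Lemma 1** $X$ is p-consistent if and only if some sequence of assignments $t_1,\dots,t_m$ induces a valid history on every sentence of $X$.

We call such a sequence a *certificate* for $X$.

A *query* is a defeasible sentence $\phi\to\psi$, where $\phi$ is a term and $\psi$ is a conjunction of clauses. It need not belong to $\Gamma$. A p-consistent $X$ *p-entails* the query if $X\cup\{\phi\to\neg\psi\}$ is p-inconsistent. Goldszmidt and Pearl add the side condition that $X\cup\{True\to\phi\}$ be p-consistent. This affects none of our results: it costs one more test in section 4, and it holds for all our hard queries.

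We also treat System Z [Pearl, 90]. Put $D_0=D$, and let $D_{i+1}$ consist of the sentences of $D_i$ not tolerated by $D_i\cup S$. The *rank* of a formula is the least $i$ such that one of its models respects $D_i\cup S$, or $\infty$ if there is none. The query is *Z-entailed* if $\phi$ has infinite rank or a smaller rank than $\phi\wedge\neg\psi$.

## 3 The Complexity of Consistency and Entailment

A history for a form of arity $k$ has $k$ *rows*. The $i$th row is the sequence of values in coordinate $i$.

**Definition 4** (*Types*). The *type* of a non-empty sequence of values lists its distinct values in order of first appearance. The set of types is $\mathcal T$. A tuple of types is *admissible* for $R$ if it lists the types of the rows of some valid history for $R$.

For instance, $1,1,0,1,2$ has type $(1,0,2)$. Deleting later repetitions of a tuple changes neither the validity of a history nor its types. So admissibility can be determined from histories of length at most $|B|^k$.

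A *Siggers operation* is a 4-ary operation $s$ satisfying, for all arguments,

$$s(a,a,a,a)=a,\qquad s(a,r,e,a)=s(r,a,r,e).\tag{1}$$

Operations $(s_1,\dots,s_k)$ *preserve* $M\subseteq B^k$ if, given any four tuples of $M$, applying $s_i$ in coordinate $i$ yields a tuple of $M$.

**Definition 5** (*Tameness*). $\Gamma$ is *tame* if there are Siggers operations $s_\tau$ on $B$, one for each $\tau\in\mathcal T$, such that $(s_{\tau_1},\dots,s_{\tau_k})$ preserves $M_R$ whenever $R\in\Gamma$ and $(\tau_1,\dots,\tau_k)$ is admissible for $R$.

Everything in this definition ranges over a finite computable set, so tameness is decidable.

**Theorem 1** Let $\Gamma$ be a finite language over a finite set $B$.

1. If $\Gamma$ is tame, p-consistency of $\Gamma$-databases is decidable in polynomial time. So are p-entailment and Z-entailment of queries from p-consistent $\Gamma$-databases.
2. If $\Gamma$ is not tame, both entailment problems are coNP-hard, already for queries $True\to\psi$ with $\psi$ a single clause.
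3. If $\Gamma$ is not tame and contains the unit defaults, p-consistency is NP-complete. There is also a $\delta>0$ such that $\varepsilon$-consistency is NP-complete for each rational $\varepsilon\in(0,\delta)$.

For propositional variables the types make no difference, and the four classes of [Schaefer, 78] emerge.

**Theorem 2** A propositional language is tame if and only if its material counterparts are all Horn, all dual Horn, all definable in 2-CNF, or all definable by linear equations modulo 2.

The unit defaults cannot simply be omitted from part 3 of Theorem 1 (see Example 1). In purely defeasible propositional languages, the two ordinary inheritance links can replace them. Let $\Gamma^\circ=\Gamma$ if the all-false tuple falsifies some form of $\Gamma$. Otherwise, obtain $\Gamma^\circ$ by deleting the forms that this tuple verifies.

**Theorem 3** Let $\Gamma$ be a finite propositional language of defeasible forms containing $a\to b$ and $a\to\neg b$. Then p-consistency is polynomial if $\Gamma^\circ$ is tame, and NP-complete otherwise.

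## 4 An Effective Procedure for Tame Languages

Each tolerance test asks whether a term $\alpha$ has a model that respects a set $Y$ of sentences. Given a certificate for $Y$, we would know the type of each variable, and hence which operation to use for it. But a certificate is what we are looking for. We therefore ask each variable for a value under *every* type.

Let $\mathbb E$ be the structure whose elements are the functions $f:\mathcal T\to B$. Its relations are all one-element subsets and, for each $R\in\Gamma$,

$$R^{\mathbb E}=\{(f_1,\dots,f_k):\ (f_1(\tau_1),\dots,f_k(\tau_k))\in M_R\text{ for all admissible }(\tau_1,\dots,\tau_k)\}.\tag{2}$$

This is a fixed finite structure. Let $E(Y,\alpha)$ be the constraint problem over $\mathbb E$ that imposes $R^{\mathbb E}(x_1,\dots,x_k)$ for each sentence $R(x_1,\dots,x_k)$ of $Y$. For each condition $x=b$ of $\alpha$, it also requires $x$ to be the constant function $b$.

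```
PROCEDURE EXTEND
INPUT: a Γ-database Y and a term α
1. IF E(Y,α) has no solution THEN FAIL
2. FOR each variable x of Y that α does not mention DO
3.    Find b such that E(Y, α ∧ x=b) has a solution
4.    IF b is found THEN LET α := α ∧ x=b ELSE FAIL
   ENDFOR
5. IF α respects Y THEN RETURN α ELSE FAIL
END PROCEDURE
```

**Lemma 2** For tame $\Gamma$, EXTEND runs in polynomial time, and any assignment it returns satisfies the input term and respects $Y$. If $Y$ is p-consistent and such an assignment exists, EXTEND returns one.

To test consistency, run the tolerance procedure with EXTEND as its satisfiability test. On an inconsistent database EXTEND may miss an assignment. This does no harm, since that database must be rejected anyway.

## 5 Numerical Exception Rates

In this section the variables are propositional. Fix a rational *ceiling* $\varepsilon_0\in(0,1)$. In a *rated* database, each defeasible sentence carries its own rational rate $e\in[0,\varepsilon_0]$, written in binary, and each strict sentence has rate $0$. A distribution $P$ *satisfies* a sentence with antecedent $\phi$, consequent $\psi$ and rate $e$ if

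$$P(\phi\wedge\neg\psi)\le e\,P(\phi).\tag{3}$$

The database is *satisfiable* if some distribution satisfies all its sentences. Properness is required only where we say so.

**Definition 6** (*Nesting*). The *nested* distribution with marginals $p_1,\dots,p_k$ draws $\xi$ uniformly from $[0,1)$ and makes variable $i$ true when $\xi<p_i$. Write $\mu^\uparrow$ for the nested distribution with the marginals of $\mu$. A form is *nestable* if, at every permitted rate, $\mu^\uparrow$ satisfies it whenever a distribution $\mu$ on $\{0,1\}^k$ does.

**Theorem 4** Fix $\varepsilon_0$, and let $\Gamma$ be a finite propositional language containing the unit defaults and $a\to b$.

1. If every form of $\Gamma$ is nestable, satisfiability of rated $\Gamma$-databases is decidable in polynomial time. If, in addition, every antecedent is $True$ or a disjunction of variables, so is satisfiability by a proper distribution.
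2. If some form of $\Gamma$ is not nestable, satisfiability is NP-complete, whether or not properness is required.

Nested distributions minimize the expectation of a submodular function for given marginals [Lovász, 83]. Nestability is strictly weaker than submodularity of the cost in Eq. (3), because a conditional sentence constrains only a ratio (see Example 3).

## 6 Examples

**Example 1** On *birds* and *pets*.

The forms $a\Rightarrow b$, $a\to b$, $a\to\neg b$ and $a\wedge b\to c$ are Horn, so together they are tame. The sentence "typically, pets are cats or dogs" has the dual Horn form $a\to b\vee c$, which is tame by itself. The language $\{a\wedge b\to c,\ a\to b\vee c\}$ lies in none of the four classes, so its entailment problem is coNP-hard. Yet all its databases are p-consistent, since the all-true assignment verifies every sentence.

**Example 2** On *strict* and *defeasible* readings of one form.

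Let $B=\{0,1,2\}$, and define ternary forms $H$ and $G$ by

$$V_H=\{222\},\qquad M_H=\{222\}\cup(\{0,1\}^3\setminus\{110\}),\qquad V_G=M_G=\{0,1\}^3\setminus\{001\}.$$

Let $\Gamma$ consist of the unit defaults, a defeasible $H$ and a strict $G$. In a valid history, every row for $H$ contains $2$ and no row for $G$ does. Order the values by $2<0<1$. Take $s_\tau$ to be the minimum if $\tau$ contains $2$, and the maximum otherwise. The minimum preserves $M_H$ and the maximum preserves $M_G$. So $\Gamma$ is tame, and its consistency problem is polynomial.

Its tolerance tests are nevertheless NP-hard. On Boolean values, $H$ and $G$ express $x\wedge y\supset z$ and $z\supset x\vee y$. Satisfiability for these clauses, together with unit clauses, is NP-complete [Schaefer, 78]. Translate an instance into sentences, and add $G(x,x,x)$ for each variable $x$. A unit default on a fresh variable is tolerated by this database exactly when the instance is satisfiable.

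Now make $G$ defeasible. If the instance has a solution, that solution followed by the all-$0$ and all-$2$ assignments is a certificate. Conversely, the first assignment of any certificate is a solution. Consistency has become NP-complete, although the material counterparts are unchanged.

**Example 3** On *rates*.

The forms $a\to\neg b$ and $a\wedge b\to c$ are not nestable. To see this, let exactly one of $a,b$ be true, each with probability $\frac12$, and let $c$ be false. Both forms hold at rate $0$, and both fail after nesting.

The form $a_1\vee\dots\vee a_k\to b_1\wedge\dots\wedge b_l$ is nestable. If $\mu$ satisfies it at rate $e$, then

$$\min_j\mu(b_j)\ \ge\ (1-e)\,\mu(a_1\vee\dots\vee a_k)\ \ge\ (1-e)\max_i\mu(a_i).$$

Under $\mu^\uparrow$, the antecedent has probability $\max_i\mu(a_i)$. The probability of verification is the smaller of this number and $\min_j\mu(b_j)$, so Eq. (3) holds. For $k\ge2$ and $e>0$ the corresponding cost is not submodular: with all $b_j$ true, it equals $-e$ times the indicator of $a_1\vee\dots\vee a_k$.

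## 7 Conclusions

For finite languages over finite ranges, tameness settles the complexity of p-entailment and Z-entailment. It also settles p-consistency when unit defaults are present. Theorem 4 shows how much the limit $\varepsilon\to0$ contributes: most of the familiar tame propositional forms become intractable once inheritance links and unit defaults carry numerical rates.

Three problems are not classified here. They are p-consistency for arbitrary languages without unit defaults, $\varepsilon$-consistency of tame languages at a single fixed $\varepsilon$, and proper satisfiability for nestable forms with general antecedents. Classes defined by a condition on the whole database, such as q-Horn, also lie outside our framework.

## Acknowledgments

Lemma 1 is implicit in [Adams, 75] and [Goldszmidt and Pearl, 89]. Sorted languages, and the assignment of operations to sorts, come from work on restricted constraint problems [Kolmogorov et al., 15], [Takhanov, 17]. Exponential structures such as $\mathbb E$ serve a similar purpose in [Guzmán-Pro and Martin, 25]. Coloring reductions for probabilistic satisfiability go back to [Georgakopoulos et al., 88].

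## A Appendix: Theorems and Proofs

Besides the tolerance procedure, we use three published results.

**Fact A** Let $\mathbb A$ be a finite structure with finitely many relations, among them all one-element subsets. If a Siggers operation preserves all its relations, constraint satisfaction over $\mathbb A$ is polynomial [Bulatov, 17], [Zhuk, 20]. Otherwise it is NP-complete [Bulatov et al., 05]. In that case, for some $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a $\delta$ fraction of the constraints [Jonsson et al., 09]. The formulation by Eq. (1) is due to [Siggers, 10] and [Kearnes et al., 14].

Write $[m]=\{1,\dots,m\}$. A surjection $[m]\to[j]$ is *rigid* if the values $1,\dots,j$ first appear in that order. Compositions of rigid surjections are rigid.

**Fact B** [Graham and Rothschild, 71] For all $j\le r$ and $c$ there is an $m$ with the following property. For every $c$-coloring of the rigid surjections $[m]\to[j]$, there is a rigid $\rho:[m]\to[r]$ such that all maps $\pi\circ\rho$, with $\pi:[r]\to[j]$ rigid, have the same color.

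**Fact C** [Post, 41], [Schaefer, 78] Suppose a set of Boolean relations is preserved by an idempotent operation that is not a projection. Then it is preserved by conjunction, disjunction, ternary majority or ternary parity. These four operations preserve exactly the Horn, dual Horn, 2-CNF and affine relations, respectively.

### A.1 Certificates and the procedure

**Proof of Lemma 1.** Suppose $X$ is p-consistent. List the assignments that justify the deletions of the tolerance procedure, in order. Append the assignments showing that each strict sentence is tolerated by $S$. All of these respect $S$, and no defeasible sentence is falsified before it is verified. The list is therefore a certificate, of length at most $|X|$.

Conversely, take a certificate and a non-empty $D'\subseteq D$. Consider the first assignment that verifies or falsifies a member of $D'$. By validity it respects $D'\cup S$, so it verifies a member of $D'$. Hence the procedure can always delete another sentence. Each strict sentence is verified somewhere in the certificate, and so is tolerated by $S$. ∎

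We shall use two consequences of Definition 3. The first assignment of a certificate respects $X$. Also, prefixing a certificate with an assignment that respects $X$ gives another certificate.

**Proof of Lemma 2.** Define an operation on $\mathbb E$ by

$$s(f^1,f^2,f^3,f^4)(\tau)=s_\tau\big(f^1(\tau),f^2(\tau),f^3(\tau),f^4(\tau)\big).$$

It satisfies Eq. (1), so it preserves the one-element subsets. By Definition 5 it preserves each relation in Eq. (2). Fact A now shows that each test made by EXTEND is polynomial. Line 5 ensures that any output is correct.

If an assignment $t$ satisfies $\alpha$ and respects $Y$, the constant functions $t(x)$ solve $E(Y,\alpha)$.

Conversely, let $Y$ be p-consistent and let $(f_x)$ solve $E(Y,\alpha)$. Fix a non-empty certificate $t_1,\dots,t_m$, and let $\tau(x)$ be the type of $t_1(x),\dots,t_m(x)$. For each sentence $R(x_1,\dots,x_k)$ of $Y$, the tuple $(\tau(x_1),\dots,\tau(x_k))$ is admissible. So the assignment $t(x)=f_x(\tau(x))$ respects $Y$, and it satisfies $\alpha$.

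Thus, for p-consistent $Y$, every test answers exactly whether the current term has a model respecting $Y$. If the input term has one, EXTEND never fails. ∎

### A.2 The lower bound

An *$m$-scheme* assigns a Siggers operation $s_\sigma$ on $B$ to each $\sigma\in B^m$, subject to one requirement. Whenever $\sigma_1,\dots,\sigma_k$ are the rows of a valid history of length $m$ for $R\in\Gamma$, the operations $(s_{\sigma_1},\dots,s_{\sigma_k})$ preserve $M_R$.

**Lemma 3** If there is an $m$-scheme for every $m$, then $\Gamma$ is tame.

**Proof** Let $r=|B|^K$, where $K$ is the largest arity in $\Gamma$. A sequence whose type $\tau$ has length $j$ can be written uniquely as $\tau\circ\pi$, with $\pi$ a rigid surjection onto $[j]$.

Given an $m$-scheme, color each rigid $\pi:[m]\to[j]$ by the family $(s_{\tau\circ\pi})$, indexed by the types $\tau$ of length $j$. The number of colors does not depend on $m$. Take $m$ sufficiently large and apply Fact B successively for $j=|B|,\dots,1$. Each application retains the conclusions of the earlier ones, since rigid surjections compose. We obtain a rigid $\rho:[m]\to[r]$ such that $s_{\sigma\circ\rho}$ depends only on the type $\tau$ of $\sigma\in B^r$. Call this operation $s_\tau$.

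Let $(\tau_1,\dots,\tau_k)$ be admissible for $R$. Take a witnessing history, delete its repetitions, and repeat its last tuple until its length is $r$. Let $\sigma_1,\dots,\sigma_k$ be its rows. Composition with $\rho$ preserves the order in which tuples first appear. So $\sigma_1\circ\rho,\dots,\sigma_k\circ\rho$ are the rows of a valid history of length $m$. Hence $(s_{\tau_1},\dots,s_{\tau_k})$ preserves $M_R$. ∎

**Lemma 4** Suppose $\Gamma$ is not tame. Then, for some $\delta>0$, it is NP-hard to distinguish the following cases, given a p-consistent $\Gamma$-database $X$ and a term $\alpha$.

- (Yes) Some model of $\alpha$ respects $X$.
- (No) Under every distribution, some sentence of $X$ is falsified with probability at least $\delta$, or some condition of $\alpha$ fails with probability at least $\delta$.

**Proof** By Lemma 3, fix an $m$ for which there is no $m$-scheme. Let $\mathbb A$ have domain $B^m\times B$, and call the first component of an element its *sort*. The relations of $\mathbb A$ are the one-element subsets, the sets $\{\sigma\}\times B$, and

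$$\{((\sigma_1,b_1),\dots,(\sigma_k,b_k)):\ (b_1,\dots,b_k)\in M_R\}\tag{4}$$

for each $R\in\Gamma$ and each valid history of length $m$ with rows $\sigma_1,\dots,\sigma_k$. A Siggers operation preserving these relations would restrict, sort by sort, to an $m$-scheme. So the hard case of Fact A applies, with a constant $\delta$ that we may take to be at most $\frac12$.

Consider an instance $J$ over $\mathbb A$. Every occurrence of a variable prescribes its sort. If two occurrences disagree, $J$ is unsatisfiable, and we output $X=\emptyset$ and $\alpha=(x=b)\wedge(x=b')$ with $b\ne b'$. Otherwise, let $\sigma(x)$ be the sort of $x$. Put the sentence $R(x_1,\dots,x_k)$ into $X$ for each constraint of the form (4). Put $x=b$ into $\alpha$ for each constraint $x=(\sigma(x),b)$.

The assignments $t_i(x)=\sigma(x)_i$, for $i\in[m]$, form a certificate. So $X$ is p-consistent whether or not $J$ is satisfiable.

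The second components of a solution of $J$ give the Yes case. Suppose instead that every assignment violates a $\delta$ fraction of the constraints of $J$. Draw $t$ from any distribution and lift it to $x\mapsto(\sigma(x),t(x))$. By averaging, some constraint is violated with probability at least $\delta$. Sort constraints are never violated, so this gives the No case. ∎

### A.3 The limiting semantics

**Proof of Theorem 1, part 1.** The assignments verifying a sentence form a union of at most $|B|^k$ terms. Run the tolerance procedure, trying EXTEND on each of these terms. If the procedure accepts, all its witnesses are correct, so $X$ is p-consistent. If $X$ is p-consistent, so is each of its subsets. By Lemma 2 every test is then answered correctly, and the procedure accepts.

For p-entailment, run the procedure on $X\cup\{\phi\to\neg\psi\}$. The added sentence is verified by $\phi\wedge\neg\psi$ and respected by $\neg\phi\vee\neg\psi$. Each of these formulas is a union of polynomially many terms. Every test therefore reduces to polynomially many calls of EXTEND on subsets of the p-consistent set $X$. The same calls compute the sets $D_i$ and the ranks of $\phi$ and $\phi\wedge\neg\psi$, which decides Z-entailment.

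**Part 2.** Take $X$ and $\alpha$ from Lemma 4. By the observations following the proof of Lemma 1, $X\cup\{True\to\alpha\}$ is p-consistent exactly when some model of $\alpha$ respects $X$. So $True\to\neg\alpha$ is p-entailed exactly in the No case. Also, $True$ has rank $0$, while $\alpha$ has rank $0$ exactly in the Yes case. Hence the same holds for Z-entailment.

**Part 3.** Add to $X$ a unit default for each condition of $\alpha$. In the Yes case, prefixing a certificate for $X$ with the given model of $\alpha$ proves p-consistency. In the No case, every distribution falsifies some sentence with probability at least $\delta$. That sentence has conditional probability at most $1-\delta$, so the database is not $\varepsilon$-consistent for any $\varepsilon<\delta$. This proves both hardness claims.

Short certificates put p-consistency in NP. For $\varepsilon$-consistency, Carathéodory's theorem lets us reproduce the probabilities of verifying and falsifying every sentence with at most $2|X|+1$ assignments. Guess these assignments and find their weights by linear programming. ∎

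**Proof of Theorem 2.** *The "if" part.* In each of the four cases, a symmetric idempotent ternary operation $g$ preserves all the material counterparts. The operation $s(y_1,y_2,y_3,y_4)=g(y_2,y_3,y_4)$ satisfies Eq. (1). Use it for every type.

*The "only if" part.* Given the operations $s_\tau$, define

$$f(x,y_1,y_2,y_3,y_4)=s_{(x,1-x)}(y_1,y_2,y_3,y_4).$$

Let $R\in\Gamma$ and $u\in M_R$. The history consisting of $u$, then a tuple of $V_R$, then all tuples of $M_R$, is valid in either mode. Its $i$th row has type $(u_i,1-u_i)$, unless coordinate $i$ is constant on $M_R$. On a constant coordinate, all idempotent operations agree. Hence $f$, applied to $u$ and any four tuples of $M_R$, yields a tuple of $M_R$.

So $f$ is idempotent and preserves every $M_R$. It is not the projection onto $x$, since $f(0,1,1,1,1)=1$. It is not a projection onto any $y_j$, since no projection satisfies Eq. (1). Fact C completes the proof. ∎

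**Proof of Theorem 3.** If $\Gamma^\circ\ne\Gamma$, the all-false assignment respects every $\Gamma$-database and verifies every sentence whose form is outside $\Gamma^\circ$. Those sentences can be deleted first. If $\Gamma^\circ$ is tame, Theorem 1 handles the rest.

Suppose $\Gamma^\circ$ is not tame, and take $X$ and $\alpha$ from Lemma 4 for $\Gamma^\circ$. If the all-false tuple falsifies some form, add one sentence of that form to $X$, on distinct fresh variables. This affects neither the p-consistency of $X$ nor the existence of a model of $\alpha$ respecting $X$. In either case, the all-false assignment now falsifies something or verifies nothing.

Take a fresh variable $z$. Form $X'$ by adding $y\to z$ for every other variable $y$, and $z\to\ell$ for every literal $\ell$ of $\alpha$.

Suppose a model $t$ of $\alpha$ respects $X$. List $t$, then a certificate for $X$, then the all-true assignment, keeping $z$ true throughout. This is a certificate for $X'$.

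Conversely, take a certificate for $X'$, and consider its first assignment that verifies or falsifies anything. It respects $X'$ and verifies something, so it is not all-false. The links $y\to z$ then make $z$ true, and the links $z\to\ell$ make $\alpha$ true. So this is a model of $\alpha$ that respects $X$. ∎

### A.4 Numerical rates

**Proof of Theorem 4, part 1.** Use a linear program with an unknown $p_x\in[0,1]$ for each variable. For each sentence $R(x_1,\dots,x_k)$, include an unknown distribution on $\{0,1\}^k$ that has marginals $p_{x_1},\dots,p_{x_k}$ and satisfies Eq. (3).

A distribution satisfying the database gives a solution. Conversely, given a solution, take the nested distribution on all variables with marginals $(p_x)$. On each sentence it induces the nested version of the local distribution, which satisfies the sentence by nestability.

Finally, a disjunction of variables has positive probability exactly when the sum of their marginals is positive. Under the additional hypothesis, properness therefore only adds strict linear inequalities.

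**Part 2.** Membership in NP follows as in Theorem 1. For hardness we reduce from graph 3-coloring, first without properness. When constructing distributions, we represent variables by measurable subsets of $[0,1)$. A link $a\to b$ of rate $0$ says that $a\subseteq b$ up to probability zero.

*Step 1: fixing marginals.* Put $\varepsilon_1=\varepsilon_0/2$. We express $P(x)=p$, for any fixed rational $p\in[0,1]$, by links and unit defaults with rates at most $\varepsilon_1$.

Take rationals $r_0\ge\dots\ge r_L>0$ with $r_l/r_{l-1}\ge1-\varepsilon_1$. The chain of links $c_{l-1}\to c_l$, with rates $1-r_l/r_{l-1}$, implies $P(c_L)\ge(r_L/r_0)P(c_0)$. Decreasing sets of measures $r_l$ satisfy it.

- For $P(x)\ge p$ with $p>0$, use a chain from $r_0=1$ to $r_L=p$ with $c_L=x$. Add $True\to c_0$ at rate $0$.
- For $P(x)\le p$ with $p\le\varepsilon_1$, use $True\to\neg x$ at rate $p$.
- For $P(x)\le p$ with $p>\varepsilon_1$, use a chain from $r_0=p$ to $r_L=\varepsilon_1$ with $c_0=x$. Add $True\to\neg c_L$ at rate $\varepsilon_1$.

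All other chain variables are fresh. Any set $x$ of measure $p$ extends to a solution of these sentences.

*Step 2: a rigid distribution.* Choose a form $R$, a permitted rate $e$, and a distribution $\mu$ that satisfies $R$ at rate $e$ while $\mu^\uparrow$ does not. The satisfying distributions form a rational polytope, and failure of $\mu^\uparrow$ is an open condition. So we may take $\mu$ rational. Let $Q$ be the polytope of satisfying distributions with the same marginals $p_1,\dots,p_k$ as $\mu$.

For non-empty $I\subseteq[k]$, let $q_I(\nu)$ be the probability under $\nu$ that all coordinates in $I$ are true. By inclusion–exclusion, these numbers determine $\nu$. Choose a vertex $\mu^*$ of $Q$ maximizing $\sum_I q_I$. Then

$$\nu\in Q\ \text{ and }\ q_I(\nu)\ge q_I(\mu^*)\text{ for all }I\quad\text{imply}\quad\nu=\mu^*.\tag{5}$$

Since $\mu^\uparrow\notin Q$, the distribution $\mu^*$ is not nested. Its events are therefore not linearly ordered by inclusion, and there are $i,j$ with

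$$h_1=\mu^*(x_i\wedge\neg x_j)>0,\qquad h_2=\mu^*(\neg x_i\wedge x_j)>0.$$

Put $g=\mu^*(x_i\wedge x_j)$ and $h=\frac12\min(h_1,h_2)$. Note that $g+3h\le g+h_1+h_2\le1$.

*Step 3: separating two variables.* For variables $u,u'$, the gadget $\mathrm{Sep}(u,u')$ has fresh variables $x_1,\dots,x_k$ and $y_I$. It consists of:

- the sentence $R(x_1,\dots,x_k)$ at rate $e$;
- the requirements $P(x_l)=p_l$ and $P(y_I)=q_I(\mu^*)$;
- the links $y_I\to x_l$ for $l\in I$, at rate $0$;
- the links $u\to x_i$ and $u'\to x_j$, at rate $0$.

By Eq. (5), the gadget forces $(x_1,\dots,x_k)$ to have distribution $\mu^*$. It thus implies $P(u\wedge u')\le g$.

Conversely, suppose $u$ and $u'$ have measure $g+h$ and their intersection has measure $g$. The complement of $u\cup u'$ has measure $1-g-2h$. Choose disjoint subsets of it with measures $h_1-h$ and $h_2-h$, and add them to $u$ and $u'$ to obtain $x_i$ and $x_j$. This pair has the joint distribution prescribed by $\mu^*$. Subdivide its four cells to obtain the other $x_l$ with joint distribution $\mu^*$, and put $y_I=\bigcap_{l\in I}x_l$. This satisfies the gadget.

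*Step 4: the reduction.* Given a non-empty graph, introduce variables $z$ and $w$, and a variable $u_{v,c}$ for each vertex $v$ and color $c\in\mathbb Z_3$. Require

$$P(z)=g,\qquad P(u_{v,c})=g+h,\qquad P(w)=g+3h.$$

Add the links $z\to u_{v,c}$ and $u_{v,c}\to w$ at rate $0$. Add $\mathrm{Sep}(u_{v,c},u_{v,c'})$ whenever $c\ne c'$, and $\mathrm{Sep}(u_{v,c},u_{v',c})$ whenever $vv'$ is an edge.

Under a satisfying distribution, each separated pair intersects exactly in $z$, up to probability zero. For each $v$, the three events $u_{v,c}\wedge\neg z$ are then disjoint and have probability $h$ each. They therefore partition $w\wedge\neg z$. Any assignment of positive probability in $w\wedge\neg z$ gives each vertex one color, and gives adjacent vertices different colors.

Conversely, let $\chi$ be a 3-coloring. Choose disjoint sets $z,W_0,W_1,W_2$ of measures $g,h,h,h$, and let $w$ be their union. Put $u_{v,c}=z\cup W_{c-\chi(v)}$. Every separated pair intersects in $z$, so Steps 1 and 3 extend these sets to a satisfying distribution.

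*Step 5: properness.* Delete the links whose antecedents are required to have probability zero, since they impose nothing. Let $n$ sentences remain. Their rates come from a fixed finite set, with common denominator $N$.

Suppose the graph is not 3-colorable. Then

$$\gamma=\min_P\ \max_d\ \big(P(\phi_d\wedge\neg\psi_d)-e_dP(\phi_d)\big)$$

is positive, where $d$ ranges over all the sentences. This is the value of a linear program with $n+1$ rows and integer coefficients of magnitude at most $N$. Cramer's rule, applied to an optimal basic solution, gives $\gamma\ge1/\big((n+1)!\,N^{n+1}\big)$.

Raise the rate of every auxiliary link and unit default by

$$\eta=\varepsilon_1\big/\big((n+1)!\,N^{n+1}\big),$$

leaving the copies of $R$ unchanged. The new rates have polynomial length and are at most $\varepsilon_0$. Since $\eta<\gamma$, the database remains unsatisfiable.

Suppose instead that the graph is 3-colorable. The distribution from Step 4 gives positive probability to the antecedent of every remaining link and unit default. The copies of $R$ use pairwise disjoint lists of distinct variables, so a single assignment verifies them all. Mix this assignment into the distribution with a sufficiently small positive weight. The copies of $R$ remain satisfied and now have antecedents of positive probability. All other sentences remain satisfied because of the slack $\eta$. The resulting distribution is proper, so the reduction also holds when properness is required. ∎
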